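# The least possible bias in estimating optimized certainty equivalents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of the optimistic bias of the usual estimator of an optimized certainty equivalent is unavoidable. For bounded losses, $N$ samples suffice to attain, with a pessimistic sign, the order of worst-case bias that the usual estimator has with $N^2$ samples. When the usual bias has order $N^{-r}$ with $r<1$, this is best possible, and we determine its price in variance. The bias can be removed entirely only for mean–variance.

*Keywords:* Optimized certainty equivalent; Conditional value-at-risk; Bias; Polynomial approximation; Estimation

## 1. Introduction

The *optimized certainty equivalents* (OCEs) of Ben-Tal and Teboulle [3] are convex risk measures that include conditional value-at-risk (CVaR) [17], entropic risk and monotone mean–variance. They are usually estimated by substituting the empirical distribution for the true one. Brown [5] proved deviation bounds for this *simple estimator*, and its error has since been studied in [1,9,19], among others.

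One step in Brown's argument [5, Proposition 3.1] is that the simple estimator of every OCE is optimistic: on average it understates the risk (see also [15]). Unlike noise, this error survives the averaging of independent estimates. Proposed remedies include bootstrap corrections [13], randomized schemes with no bound on the sample size [4], and a different notion of unbiasedness [16]. We have not found any work asking how small the bias of an OCE estimator *can* be when only $N$ samples are available.

The closest results concern scalar parameters. For a function of a binomial parameter, the least bias is the error of best polynomial approximation. In degree $N$, this is at most a constant times the error of the Bernstein polynomial of degree $N^2$, and converse estimates are known [8,18]; see [11] for the statistical reading. Polynomial approximation also gives optimal estimators for sums of functions of Gaussian means or multinomial probabilities [6,12,20], in some cases turning $N$ samples into an effective $N\log N$. Scalar methods apply to CVaR because the slope of its loss function takes only two values. For a general OCE the slope has an arbitrary distribution, and the approximation must adapt to it.

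Let $\Delta_N$ be the worst-case bias of the simple estimator over all distributions on $[0,U]$, and let $b_N$ be the least worst-case bias of any estimator. For every OCE whose loss function is finite near $U$, we prove three results.

1. Some estimator is never optimistic on average and has bias $O(\Delta_{N^2})$. No smoothness of the loss function or the distribution is needed.
2. For $0<r<1$, $\Delta_N\asymp N^{-r}$ if and only if $b_N\asymp N^{-2r}$. In that case, among estimators whose root mean square is at most of order $V$, the least bias has order
$$\big(N\min\{N,\log V\}\big)^{-r},$$
provided $V$ exceeds a fixed power of $N$.
3. An unbiased estimator exists for some $N$ if and only if the OCE is the mean plus a multiple of the variance.

Thus, in the setting of item 2, a correction with polynomially bounded variance, such as the jackknife, gains at most a factor of order $(\log N)^r$. The full gain requires exponential variance. Our estimators serve to locate these limits, and we have not tried to make their constants practical.

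We write $Pf=\int f\,\mathrm dP$. The letter $C$ denotes absolute constants. The constants $c,c'$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the OCE and on $U$.

## 2. Background

**Definition 2.1.** Let $\phi$ be closed and convex, with $\operatorname{dom}\phi\subseteq\mathbb R_+$ and $\min\phi=\phi(1)=0$. Its conjugate $\ell=\phi^*$ is the *loss function*. The OCE of a loss $X$ with distribution $P$ is
$$\mu(P)\triangleq\inf_{v\in\mathbb R}\{v+\mathbb E[\ell(X-v)]\}.\tag{1}$$

The function $\ell$ is convex and nondecreasing, with $\ell(0)=0$ and $\ell(u)\ge u$. As an infimum of linear functionals, $\mu$ is concave in $P$. The examples treated in [5] are:

*Exponential loss:* $\ell(u)=\mathrm e^u-1$, for which $\mu(P)=\log\mathbb E[\mathrm e^X]$.

*Quadratic loss:* $\ell(u)=\frac12[((1+u)^+)^2-1]$.

*CVaR:* $\ell(u)=u^+/\alpha$, where we take $\alpha\in(0,1)$.

**Assumption 2.1.** The samples $X_1,X_2,\ldots$ are i.i.d. with an arbitrary distribution $P$ on $[0,U]$, and $\ell$ is finite in a neighborhood of $U$.

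We write $\ell'$ for the right derivative and set $L\triangleq\ell'(U)\ge1$. The simple estimator is $\mu(P_N)$, where $P_N$ is the empirical distribution.

**Definition 2.2.** The *simple bias* is $\Delta_N(P)\triangleq\mu(P)-\mathbb E[\mu(P_N)]\ge0$, with worst case $\Delta_N\triangleq\sup_P\Delta_N(P)$. The *least bias* is
$$b_N\triangleq\inf_T\sup_P\big|\mathbb E[T(X_1,\ldots,X_N)]-\mu(P)\big|,$$
where $T$ ranges over estimators integrable under every $P$. We write $b_N(V)$ for the same infimum restricted to estimators with $\mathbb E[T^2]\le(VLU)^2$ for every $P$, and set $b_N(\infty)=b_N$.

Both of our bounds start from a representation of the OCE by absolute values of means. For $x,v\in[0,U]$, let
$$h_v(x)\triangleq\ell'(x-v)-1\in[-1,L-1],\qquad \Lambda(x)\triangleq\tfrac12[\ell(x)+U+\ell(x-U)]\in[0,LU].$$

**Proposition 2.1.** *With $e_N(P,h)\triangleq\mathbb E|P_Nh|-|Ph|\ge0$, we have*
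$$\mu(P)=P\Lambda-\frac12\int_0^U|Ph_v|\,\mathrm dv,\qquad \Delta_N(P)=\frac12\int_0^Ue_N(P,h_v)\,\mathrm dv.\tag{2}$$

**Proof.** Let $F(v)$ be the objective in (1). Since $\ell(u)-u$ is convex and minimized at $0$, $F$ attains its minimum in $[0,U]$. By convexity, its total variation there is $F(0)+F(U)-2\mu(P)$. Its derivative is $-Ph_v$ almost everywhere, which gives the first identity. Applying that identity to $P_N$ gives the second. □

In particular, $\Delta_N\le LU/\sqrt N$.

## 3. An upper bound via Grover's iteration

We begin by comparing the simple bias at different sample sizes.

**Proposition 3.1.** *For $1\le n\le M$, we have $\Delta_M\le\Delta_n\le14(M/n)\Delta_M$.*

**Proof.** For fixed probability weights $w_1,\ldots,w_n$, possibly zero, concavity and averaging over permutations give
$$\mathbb E\Big[\mu\Big(\sum_jw_j\delta_{X_j}\Big)\Big]\le\mathbb E[\mu(P_n)].\tag{3}$$
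Used with $M$ in place of $n$, this proves the first inequality.

For the second, let $Q_0=P$, and let $Q_{t+1}$ be the empirical distribution of $M$ draws from $Q_t$. Then $\mu(P)-\mathbb E[\mu(Q_t)]\le t\Delta_M$.

As in the Wright–Fisher model, let each point after the first generation copy a uniformly chosen parent. Then $Q_t$ is a weighted empirical distribution of its $A_t$ first-generation ancestors, and the weights are independent of the ancestors' values. By (3) and Jensen's inequality,
$$t\Delta_M\ge\mathbb P(A_t\le n)\,\Delta_n(P).$$

Now trace the ancestry backwards. The expected number of distinct parents of $a\le M$ points is
$$M\big(1-(1-1/M)^a\big)\le a-\frac{a(a-1)}{3M}.$$
So $x_t=\mathbb E[A_t]-1$ satisfies $x_1<M$ and $x_{t+1}\le x_t-x_t^2/(3M)$, whence $x_t\le3M/t$. For $t=\lceil6M/n\rceil\le7M/n$, Markov's inequality gives $\mathbb P(A_t\le n)\ge\frac12$. □

Taking $n=1$ shows that $\Delta_M\ge c/M$ unless $\mu$ is the mean.

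By (2), our task is to estimate $|Ph|$ with a bias that adapts to the unknown second moment of $h$. We borrow the unitary operator of Kothari and O'Donnell [14], a variant of Grover's iteration designed for quantum mean estimation. That such iterations produce polynomials of low degree is the idea of the polynomial method [2]. The proof below is self-contained and uses only ordinary samples.

**Proposition 3.2.** *Let $h:[0,U]\to[-L,L]$ be measurable, let $n,k\ge1$ be integers, and put $M=nk^2$. There is an estimator $T_h$ based on $82nk$ samples, with $|T_h|\le2^{13}L(9^kM)^{27}$, such that for every $P$,*
$$0\le|m|-\mathbb E[T_h]\le C|m|\min\{1,\rho/|m|\}^4.\tag{4}$$
*Here $m=Ph$, $\sigma^2=Ph^2$ and $\rho=\sigma/\sqrt M+L/M$. The right side is read as $0$ if $m=0$.*

**Proof.** Split the samples into blocks of size $n$. Let $\mathscr C(j,A)$ be the class of functionals $P\mapsto\mathbb E[T]$, where $T$ is a complex function of $j$ blocks with $|T|\le A$. Using disjoint blocks, we see that the product of members of $\mathscr C(j,A)$ and $\mathscr C(j',A')$ lies in $\mathscr C(j+j',AA')$. Sums and integrals need no new blocks, and their bounds add. We construct a functional of this kind that approximates $\operatorname{sgn}m$.

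*Step 1: a kernel.* Let $Y$ be the average of $h$ over one block. For $\lambda>0$, define an operator on the complex space $L^2(P^n)$ by
$$Wf=2\mathbb E[Df]-Df,\qquad D=\frac{1+\mathrm i\lambda Y}{1-\mathrm i\lambda Y}.$$
It is unitary, being a multiplication by a function of modulus one followed by a reflection. Set
$$K_\lambda=\Big\|\frac1{2k}\sum_{j=0}^{k-1}W^j(W+I)\mathbf 1\Big\|^2\in[0,1].$$
This is a convex combination of the numbers $\operatorname{Re}\mathbb E[W^j\mathbf 1]$, $0\le j\le k$. Expanding $W^j$ expresses $\mathbb E[W^j\mathbf 1]$ as a combination of products of at most $j$ moments of $D$, with coefficients of total modulus at most $3^j$. Hence $K_\lambda\in\mathscr C(k,3^k)$.

Suppose $m\ne0$, and put
$$x=\lambda m,\quad u=k|x|,\quad z=\lambda(Y-m),\quad g=1-\mathrm iz,\quad s=\lambda\sigma/\sqrt n.$$
Then $\|z\|\le s$ and $1\le\|g\|^2\le1+s^2$. Direct substitution gives $(W-I)(1-\mathrm i\lambda Y)=2\mathrm ix\mathbf 1$, and therefore
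$$(W-I)g=\mathrm ix(W+I)\mathbf 1.\tag{5}$$
The sum defining $K_\lambda$ now telescopes:
$$\sqrt{K_\lambda}=\frac{\|W^kg-g\|}{2u}\le\frac{\sqrt{1+s^2}}u.\tag{6}$$

Substituting $\mathbf 1=g+\mathrm iz$ in (5) gives $(1-\mathrm ix)Wg-(1+\mathrm ix)g=-x(W+I)z$. With $\omega=(1+\mathrm ix)/(1-\mathrm ix)$, it follows that $\|Wg-\omega g\|\le2|x|s$, and so $\|W^kg-\omega^kg\|\le2us$. Define
$$K^0(u)=\frac{|\omega^k-1|^2}{4u^2}=\frac{\sin^2(k\arctan(u/k))}{u^2}\le\min\{1,u^{-2}\}.$$
Then
$$\big|\sqrt{K_\lambda}-\sqrt{K^0(u)}\big|\le s+(\|g\|-1)\le2s.\tag{7}$$
The substitution $u=k\tan\theta$ and Fejér's integral give $\int_0^\infty K^0(u)\,\mathrm du=\pi/2$.

*Step 2: a cutoff.* For $\lambda\le nk/L$, the number $q=s^2/M=P[(\lambda h/(nk))^2]$ is the mean of a $[0,1]$-valued function. So $(1-q)^n$ is the mean of a $[0,1]$-valued function of one block. Write $(1-q)^n=\cos^2\theta$, and set
$$\Psi_\lambda=\cos^2\theta\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2=\frac{\cos^2\theta}{k^2}\sum_{j,l=1}^k\cos\big(2(j-l)\theta\big).$$
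Both $\cos^2\theta$ and $\cos2\theta$ lie in $\mathscr C(1,1)$. The Chebyshev recursion gives $\cos2j\theta\in\mathscr C(j,3^j)$, so $\Psi_\lambda\in\mathscr C(k,3^k)$. From $\sin^2\theta\le nq\le\tan^2\theta$ and $|\sin j\theta|\le j|\sin\theta|$, we obtain
$$0\le\Psi_\lambda\le\min\{1,s^{-2}\},\qquad1-\Psi_\lambda\le3s^2.\tag{8}$$

*Step 3: an approximate sign.* Let
$$S=\frac{2km}\pi\int_0^{nk/L}K_\lambda\Psi_\lambda\,\mathrm d\lambda\in\mathscr C(2k+1,9^kM).$$
For $m\ne0$, a change of variables gives
$$S=\operatorname{sgn}(m)\,\frac2\pi\int_0^{M|m|/L}K_\lambda\Psi_\lambda\,\mathrm du.$$
By (6) and (8), $0\le K_\lambda\Psi_\lambda\le\min\{1,2u^{-2}\}$. Thus $|S|\le4\sqrt2/\pi<2$.

Suppose $t=|m|/\rho\ge1$. Then $s\le u/t$, and the upper limit of integration is at least $t$. For $u\le\sqrt t$, (6)–(8) give
$$|K_\lambda\Psi_\lambda-K^0(u)|\le2s\,\frac{1+\sqrt2}u+3s^2\le\frac8t.$$
On $u>\sqrt t$, both integrals lie in $[0,2/\sqrt t]$. Consequently $\big||S|-1\big|\le7/\sqrt t$.

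*Step 4: amplification.* The Newton–Schulz cubic $\chi(y)=(3y-y^3)/2$ is odd and maps $[-2,2]$ into $[-1,1]$. On that interval $1-\chi(y)\le2(1-y)^2$. Its third iterate $\chi_3$ therefore satisfies $1-\chi_3(y)\le128(1-y)^8$, and
$$0\le|m|-m\chi_3(S)\le C|m|\min\{1,\rho/|m|\}^4.$$
For $A\ge1$, $\chi$ maps $\mathscr C(j,A)$ into $\mathscr C(3j,2A^3)$. Hence $m\chi_3(S)\in\mathscr C(54k+28,\,2^{13}L(9^kM)^{27})$. Let $T_h$ be the real part of the corresponding estimator. □

**Theorem 3.1.** *Let $N\ge2$, $N^{108}\le V\le\infty$ and $M=\lceil N\min\{N,\log V\}\rceil$. There is a bounded estimator $T$ based on $N$ samples, with $|T|\le VLU$, such that for every $P$,*
$$0\le\mathbb E[T]-\mu(P)\le C\Big(\Delta_M+\frac{LU}M\Big).\tag{9}$$

**Proof.** For $N<82$, take $T=U$. Otherwise, let
$$k=\big\lfloor\min\{N/82,(\log V)/120\}\big\rfloor,\qquad n=\lfloor N/(82k)\rfloor,\qquad M'=nk^2.$$
Then $n,k\ge1$, $M/C\le M'\le M$ and $2M'\le N^2$. The construction in Proposition 3.2 is jointly measurable in $v$ and the samples, so we may define
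$$T=\Lambda(X_1)-\frac12\int_0^UT_{h_v}\,\mathrm dv.$$
This satisfies $|T|\le LU(2\cdot9^kM')^{27}\le LUN^{54}\mathrm e^{60k}\le VLU$. By (2), its bias is $\frac12\int_0^U\varepsilon_v\,\mathrm dv$, where $\varepsilon_v=|Ph_v|-\mathbb E[T_{h_v}]\ge0$.

Fix $v$, and use the notation of (4) with $h=h_v$ and $M'$ in place of $M$. We may assume $m\ne0$.

*Case 1:* $\sigma\le36L/\sqrt{M'}$ or $\sigma^2\le36L|m|$. Under the first condition, $\varepsilon_v\le C\rho\le CL/M'$. If only the second holds, then $\rho\le2\sigma/\sqrt{M'}$ and $\varepsilon_v\le C\rho^2/|m|\le CL/M'$.

*Case 2:* neither condition holds. Let $j$ be the largest power of two not exceeding $\min\{M',\sigma^2/(81m^2)\}$. This minimum is at least $16L^2/\sigma^2$, so $j\ge8L^2/\sigma^2$. Also $\tau^2=\sigma^2-m^2\ge\sigma^2/2$. The variable $Z=P_jh-m$ thus satisfies
$$\mathbb E[Z^2]=\frac{\tau^2}j,\qquad\mathbb E[Z^4]\le\frac{3\tau^4}{j^2}+\frac{4L^2\tau^2}{j^3}\le\frac{4\tau^4}{j^2}.$$
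Hölder's inequality gives $\mathbb E|Z|\ge\tau/(2\sqrt j)\ge3|m|$, so $e_j(P,h)\ge\mathbb E|Z|-2|m|\ge|m|$. Moreover, $\min\{1,\rho/|m|\}^2\le Cj/M'$. Hence $\varepsilon_v\le C(j/M')^2e_j(P,h)$.

Combining the cases and integrating over $v$, we get
$$\mathbb E[T]-\mu(P)\le C\Big(\frac{LU}{M'}+\sum_j(j/M')^2\Delta_j(P)\Big),$$
where $j$ runs over the powers of two up to $M'$. By Proposition 3.1, the sum is at most $28\Delta_{M'}\le C\Delta_M$. □

**Corollary 3.1.** *Every OCE satisfying Assumption 2.1 has $b_N=O(\Delta_{N^2})$.*

**Proof.** If $\mu$ is the mean, then $b_N=0$. Otherwise, take $V=\infty$ in (9) and use $\Delta_M\ge c/M$. □

## 4. A lower bound via Stechkin

For the converse, we restrict $\mu$ to closed curves of distributions and apply a classical inverse theorem of approximation theory.

**Theorem 4.1** (*Stechkin; see [7, Chapter 7]*). *Let $G$ be continuous and $2\pi$-periodic, and let $E_j$ be its uniform distance from the trigonometric polynomials of degree at most $j$. For $d\ge1$ and $0<\theta\le1$, every $d$th difference of $G$ with step $\theta$ has modulus at most*
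$$C_d\,\theta^d\sum_{0\le j\le1/\theta}(j+1)^{d-1}E_j,$$
*where $C_d$ depends only on $d$.*

Given $P$ and a bounded real function $\xi$ with $P\xi=0$ and $P\xi^2=1$, consider the *circle* of distributions
$$Q_\theta=\big(\cos\tfrac\theta2+\xi\sin\tfrac\theta2\big)^2P=\big(1+\xi\sin\theta+(\xi^2-1)\sin^2\tfrac\theta2\big)P.\tag{10}$$
Let $a_j$ be the supremum, over all circles, of $E_j$ for $G(\theta)=\mu(Q_\theta)$. The sequence $a_j$ is nonincreasing, and $a_0\le U$.

**Proposition 4.1.** *We have $a_N\le b_N$ and, for every $j$ and every finite $V$,*
$$a_j\le b_N(V)+2NVLU\,\mathrm e^{-j^2/(2N)}.\tag{11}$$

**Proof.** For an estimator $T$ based on $N$ samples, $f(\theta)=\int T\,\mathrm dQ_\theta^N$ is a trigonometric polynomial of degree at most $N$. This proves the first claim.

If $\theta$ has imaginary part $\tau$, the complex measure (10) has total variation $|\cos\frac\theta2|^2+|\sin\frac\theta2|^2=\cosh\tau$. Its modulus is thus $\cosh\tau$ times a distribution on $[0,U]$. The constraint defining $b_N(V)$ then gives
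$$|f(\theta)|\le VLU\cosh^N\tau\le VLU\mathrm e^{N\tau^2/2}.$$
Shifting the contour to $|\tau|=|l|/N$ bounds the $l$th Fourier coefficient of $f$ by $VLU\mathrm e^{-l^2/(2N)}$. Deleting the terms with $j<|l|\le N$ proves (11). □

We next show that circles detect the simple bias, although each has only one parameter.

**Theorem 4.2.** *For every $M\ge1$,*
$$\Delta_M\le\frac CM\Big(LU+\sum_{1\le j\le\sqrt M}ja_j\Big)\le\frac CM\Big(LU+\sum_{1\le j\le\sqrt M}jb_j\Big).\tag{12}$$

**Proof.** Only the first inequality needs proof. Fix $P$, put $m_v=Ph_v$, and let $v_0\in[0,U]$ attain (1). By optimality, some convex combination of the left and right derivatives of $\ell$ at $x-v_0$ has mean $1$. Denote it by $1+h_*(x)$, so that $Ph_*=0$, and let $\sigma_*^2=Ph_*^2$. For each $v$, the function $h_v-h_*$ has constant sign and modulus at most $L$. Therefore
$$P(h_v-h_*)^2\le L|m_v|.\tag{13}$$

Define
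$$w(t)=\int_0^U(t-2|m_v|)^+\,\mathrm dv.$$
We first bound the simple bias in terms of $w$. Write $P_Mh_v-m_v=Z+Z_v$, where $Z=P_Mh_*$. By (13), $\mathbb E[Z_v^2]\le L|m_v|/M$. Since $Z+Z_v$ is centered,
$$\tfrac12e_M(P,h_v)\le\mathbb E\big(|Z+Z_v|-|m_v|\big)^+\le\mathbb E\big(|Z|-\tfrac12|m_v|\big)^++\frac L{2M}.$$
The last step uses $(|y|-a)^+\le y^2/(4a)$ if $m_v\ne0$, and $Z_v=0$ otherwise. By (2),
$$\Delta_M(P)\le\tfrac14\mathbb E[w(4|Z|)]+\frac{LU}{2M}.\tag{14}$$
If $\sigma_*=0$, we are done.

Otherwise, we bound $w$ using the circle with $\xi=h_*/\sigma_*$. Let $0<\theta\le1$ and $\delta_v=P(\xi h_v)\sin\theta$. By (10), $Q_{\pm\theta}h_v$ is within $L\theta^2/4$ of $m_v\pm\delta_v$. By (13) and the Cauchy–Schwarz inequality,
$$\delta_v\ge\sigma_*\sin\theta-\theta\sqrt{L|m_v|}\ge\sigma_*\sin\theta-|m_v|-L\theta^2/4.$$
Since $|m+\delta|+|m-\delta|-2|m|=2(|\delta|-|m|)^+$, it follows that
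$$|Q_\theta h_v|+|Q_{-\theta}h_v|-2|m_v|\ge2(\sigma_*\sin\theta-2|m_v|)^+-L\theta^2.$$
Also $|Q_\theta\Lambda+Q_{-\theta}\Lambda-2P\Lambda|\le LU\theta^2/2$. Thus (2) yields
$$w(\sigma_*\sin\theta)\le2\mu(P)-\mu(Q_\theta)-\mu(Q_{-\theta})+LU\theta^2.$$

Let $\Gamma=LU+\sum_{1\le j\le\sqrt M}ja_j$. Theorem 4.1 with $d=2$ gives $w(\sigma_*\sin\theta)\le C\Gamma\theta^2$ for $M^{-1/2}\le\theta\le1$. For smaller arguments of $w$ we use monotonicity, and for larger ones we use $w(t)\le Ut$ and $\sigma_*\le L$. Altogether,
$$w(t)\le C\Gamma\big(t^2/\sigma_*^2+1/M\big)\qquad\text{for all }t\ge0.$$
Insert this in (14), and note that $\mathbb E[Z^2]=\sigma_*^2/M$. □

**Corollary 4.1.** *Let $0<r<1$. Then $\Delta_N\asymp N^{-r}$ if and only if $b_N\asymp N^{-2r}$. In that case, as $N\to\infty$ and uniformly in $V\ge N^{108}$,*
$$b_N(V)\asymp\big(N\min\{N,\log V\}\big)^{-r}.\tag{15}$$

**Proof.** Suppose $\Delta_N\asymp N^{-r}$. Theorem 3.1 gives the upper bounds, and in particular $a_j\le b_j=O(j^{-2r})$. Apply (12) with $M=(Kj)^2$ and split the sum at $j$:
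$$c(Kj)^{2-2r}\le c'j^{2-2r}+(Kj)^2a_j.$$
Fixing a large integer $K$ shows that $a_j\asymp j^{-2r}$. Since $b_N(V)\ge b_N\ge a_N$, this settles $b_N$ and the range $\log V\ge N$. If $\log V<N$, use (11) with $j=\lceil\sqrt{8N\log V}\rceil$. Its last term is at most $2NLUV^{-3}=O(N^{-2})$, which is negligible beside $a_j$.

Conversely, if $b_N\asymp N^{-2r}$, then (9) and (12) give $\Delta_{N^2}\asymp N^{-2r}$. Monotonicity of $\Delta_N$ completes the proof. □

Since $\Delta_N=O(N^{-1/2})$, only $r\in[\frac12,1)$ can arise in Corollary 4.1. All of these values do.

*CVaR.* If $X=U$ with probability $\alpha$ and $X=0$ otherwise, then $Ph_v=0$ for all $v\in(0,U)$. By (2), $\Delta_N\asymp N^{-1/2}$. So $b_N\asymp1/N$, as Bernstein's theorem on approximating $|x|$ also shows, and (15) holds with $r=\frac12$.

*Losses with flat points.* Let $U=2$ and $\kappa>1$. Let $\ell'-1$ be odd, equal to $\frac12(1+\operatorname{sgn}(u-1)|u-1|^\kappa)$ on $[0,2]$, and constant beyond $2$. On $[-2,2]$, $\ell'$ increases by at least $cd^\kappa$ over any interval of length $d$. Hence $w(t)=O(t^{1+1/\kappa})$ uniformly in $P$, and (14) gives $\Delta_N=O(N^{-r})$ with $r=(1+1/\kappa)/2$. Under the uniform distribution on $\{0,2\}$, $h_v$ has variance $\frac14$ and $|Ph_v|=\frac12|v-1|^\kappa$. Integrating (2) over $|v-1|\le cN^{-1/(2\kappa)}$ gives the matching lower bound.

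## 5. Unbiased estimation via Picard

When $\Delta_N\asymp1/N$, the gain can be more than quadratic. We now determine when the bias disappears. The starting point is the observation, going back to Halmos [10], that an unbiasedly estimable functional is polynomial along mixtures.

**Theorem 5.1.** *We have $b_N=0$ for some $N$ if and only if, for some $c\ge0$,*
$$\mu(P)=\mathbb E[X]+c\operatorname{Var}(X)\quad\text{for every }P\text{ on }[0,U].$$
*In that case, two samples suffice for an unbiased estimator.*

**Proof.** For sufficiency, use $\frac12(X_1+X_2)+\frac c2(X_1-X_2)^2$.

Now suppose that $b_N=0$ and that $\mu$ is not the mean. Put $\psi(u)=\ell(u)-u$, a nonnegative convex function vanishing at $0$. For $x\in[0,U]$, the OCE of $(1-t)[(1-p)\delta_0+p\delta_U]+t\delta_x$ exceeds its mean by
$$H_x(p,t)=\min_{v\in[0,U]}\big\{(1-t)[(1-p)\psi(-v)+p\psi(U-v)]+t\psi(x-v)\big\}.$$
On $[0,1]^2$, this is a uniform limit of polynomials of degree at most $N$ in each variable, so it is such a polynomial.

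The polynomial $G(p)=H_x(p,0)$ is concave and vanishes at $0$ and $1$. If it vanished identically, $\psi$ would vanish on some interval $[-v,U-v]$, and $\mu$ would be the mean. So $G$ is strictly concave.

For $t=0$ and $p\in(0,1)$, any minimizer $v$ defines the tangent to $G$ at $p$. Hence $\psi(-v)=G(p)-pG'(p)$. The right side is positive, continuous and strictly increasing in $p$. The left side is continuous in $v$ and strictly increasing where positive. So the minimizer is unique, and it defines a homeomorphism from $(0,1)$ onto an open interval $J\subseteq(0,U)$. Denote the inverse by $p(v)$.

Danskin's theorem gives
$$\psi(x-v)=G(p(v))+\partial_tH_x(p(v),0),\qquad v\in J.$$
Let $\mathscr E$ be the complex span of the functions $v\mapsto\psi(x-v)$ on $J$, for $x\in[0,U]$. It consists of polynomials in $p(v)$ of degree at most $N$, so it is finite-dimensional.

We apply the standard smoothing argument for Levi-Civita equations. For smooth $\zeta$ with compact support in $(0,U)$, the function $f_\zeta(v)=\int\zeta(x)\psi(x-v)\,\mathrm dx$ lies in $\mathscr E$, and $f_\zeta'=f_{\zeta'}$. These functions form a dense subspace of $\mathscr E$, and hence all of it. Thus differentiation maps $\mathscr E$ into itself, and the members of $\mathscr E$ are exponential polynomials.

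Since the intervals $x-J$ overlap as $x$ varies, $\psi$ agrees on $[0,U]-J$ with a single entire function, which we also call $\psi$. The first-order condition for $v\in J$ reads
$$p(v)\,[\psi'(U-v)-\psi'(-v)]=-\psi'(-v).\tag{16}$$
The right side is positive on $J$. So the bracket is not identically zero, and $p$ extends meromorphically to $\mathbb C$.

*Case 1:* differentiation has a nonzero eigenvalue $\gamma$ on $\mathscr E$. Then $\mathrm e^{\gamma v}=R(p(v))$ for a nonconstant polynomial $R$. Hence $p$ is entire and omits every zero of $R$. By Picard's theorem, $R$ has only one distinct zero, so $p(v)=\beta_0+\beta_1\mathrm e^{\eta v}$ with $\beta_1\eta\ne0$. The number $\eta=p''/p'$ is real.

Now $\psi'(-v)\in\mathscr E$ is a polynomial in $\mathrm e^{\eta v}$. Its degree $d$ is at least $1$, since the bracket in (16) is nonzero. As $\mathrm e^{-d\eta U}\ne1$, the bracket also has degree $d$. The two sides of (16) then have degrees $d+1$ and $d$, a contradiction.

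*Case 2:* differentiation is nilpotent on $\mathscr E$. Then $\psi$ is a nonconstant polynomial, and $\mathscr E$ contains the function $v$. So $v$ is a polynomial in $p$, while $p$ is rational in $v$ by (16). Degrees multiply under composition, so $p$ is affine.

Let $d\ge1$ be the degree of $\psi'$. Comparing leading coefficients in (16) gives $p'=1/(dU)$, so $J$ has length $dU$. This forces $d=1$ and $J=(0,U)$. Hence $\psi(u)=cu^2$ on $[-U,U]$, which gives the stated form of $\mu$. □

The two remaining examples of Section 2 behave quite differently from each other.

*Exponential loss.* Powers of $\mathbb E[\mathrm e^X]$ up to the $N$th have unbiased estimators, and the logarithm is analytic on $[1,\mathrm e^U]$. So $b_N$ decays at least geometrically. By Theorem 5.1, it is never zero.

*Quadratic loss.* If $U\le1$, then $b_2=0$. If $U>1$, then $b_N\asymp N^{-2}$.

For the upper bound, the function $m_v=\mathbb E(1+X-v)^+-1$ has slope at most $-1/(2+2U)$ wherever $|m_v|\le\frac12$. So $w(t)=O(t^2)$, (14) gives $\Delta_N=O(1/N)$, and Corollary 3.1 applies.

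For the lower bound, the distributions $(1-p)\delta_0+p\delta_U$ with $p=(1+\sin\theta)/2$ form a circle. On it, $\mu$ equals $pU+\frac12p(1-p)U^2$ for $p\le1/U$, and $U+\frac12-\frac1{2p}$ otherwise. The second derivative jumps at $p=1/U$, so some third differences with step $\theta$ have order $\theta^2$. Theorem 4.1 with $d=3$ gives $\sum_{j\le N}(j+1)^2a_j\ge cN$. Splitting this sum as in Corollary 4.1 yields $b_N\ge a_N\ge c'N^{-2}$.

## 6. Conclusions

The worst-case bias of the simple estimator with $N^2$ samples can be matched with $N$ samples. When that estimator's bias has order $N^{-r}$ with $r<1$, no further gain is possible, and (15) gives the cost in variance. Three questions remain unsettled.

1. *Small variance.* For $V<N^{108}$ we have only the lower bound inherited from (15). It would be useful to know the trade-off for estimators whose mean squared error stays close to $1/N$.
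2. *The case $\Delta_N\asymp1/N$.* We have shown that $b_N=O(N^{-2})$ here, that this can be sharp, and when $b_N$ vanishes. We have not found the order of $b_N$ for every such OCE.
3. *Several decision variables.* Both (2) and (13) rely on $v$ being a scalar. We do not know whether the quadratic gain holds for optimal values of general convex stochastic programs.
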